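\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Convergence Proof for Distributed Primal-Dual Multi-agent Reinforcement Learning under Coupled Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Dai, Wang, Wang, and Yu for their distributed and scalable primal-dual (DSPD) algorithm, which addresses constrained multi-agent reinforcement learning (CMARL) under coupled policies. The existing proof relies on an exponential decay property, truncated $Q$-functions, and a smoothness constant for the Lagrangian. We give a short proof that needs none of them. The mean of the sampled direction and the true gradient are two instances of one series, and we compare them term by term at every point of a policy step. The mean value theorem then yields $\epsilon$-policy stationary convergence with high probability, for the same algorithm and learning rates. The proof also removes the logarithmic factor from the iteration count, which becomes $\mathcal{O}(\epsilon^{-2})$, and gives a smaller truncation error with an explicit constant. Apart from calculus, its only outside input is Hoeffding's inequality for vectors.
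\end{abstract}

\section{Introduction}

Constrained reinforcement learning seeks a policy that earns a high return while keeping other returns within prescribed limits~\cite{Altman}. The usual method ascends a Lagrangian in the policy parameter and descends it in the multipliers. In a network of agents, each agent has to perform these updates from local information.

Qu, Wierman, and Li~\cite{Qu} showed that local $Q$-functions depend only weakly on distant agents, and Ying \emph{et al.}~\cite{Ying} built a scalable primal-dual method on this decay. Dai, Wang, Wang, and Yu~\cite{Dai} allowed each policy to depend on the states and parameters of nearby agents. Their DSPD algorithm tracks parameters and multipliers by push-sum over a time-varying network. Their main result~\cite[Theorem~3]{Dai} states that, after $\tilde{\mathcal{O}}(\epsilon^{-2})$ iterations and with high probability, some iterate is $\epsilon$-stationary in the policy parameter, up to a truncation error. An unconstrained relative of the algorithm is studied in~\cite{DaiRen}. Recent analyses of other networked algorithms use decay of $Q$-functions together with smoothness~\cite{WangLiu}, or curvature bounds for the Lagrangian~\cite{Fan}.

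The proof in~\cite{Dai}, which is the only one we know, draws on two preliminary theorems, six lemmas, and three corollaries. It constructs truncated $Q$-functions from conditional visitation distributions, estimates surrogate primal and dual gradients, and establishes smoothness of the Lagrangian. Most of this work can be avoided. Our contributions are as follows.
\begin{enumerate}
\item The truncation error is read directly from the series for the policy gradient. A term pairing an action with a reward that the action cannot yet influence is exactly zero, and the remaining terms form a geometric tail (see Theorem~\ref{thm:trunc}). No $Q$-function or visitation distribution appears.
\item A single estimate compares the mean of the sampled direction with the gradient at \emph{every} point of the step (see Lemma~\ref{lem:bias}). It replaces the surrogate gradient bounds, the smoothness bound, and the descent lemma. The dual gradient is never analyzed, since only the length of the dual step matters (see Theorem~\ref{thm:track}).
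\item Summing a one-step inequality over the second half of the run proves \cite[Theorem~3]{Dai} in full, with $\mathcal{O}(\epsilon^{-2})$ iterations and with a policy batch size of order $\epsilon^{-1}$ in place of $\epsilon^{-2}$ (see Theorem~\ref{thm:main}).
\end{enumerate}

The individual tools are known. The gradient series is the likelihood-ratio formula~\cite{Williams,Baxter}, and the geometric horizons come from~\cite{Zhang}. Finite propagation and the cancellation of a mean-zero score are the ideas behind~\cite{Qu}. The push-sum bound is of the type in~\cite{Nedic}, and we prove it by Doeblin's argument. From~\cite{Dai} we keep the comparison of trajectory probabilities, the order of the two tracking estimates, and the treatment of the dual drift. The projection step is standard~\cite{Ghadimi,Ying,Dai}. Treating the variation of a gradient as an oracle error goes back to~\cite{Devolder,Dvurechensky}, and Lemma~\ref{lem:grad}(i) uses Landau's interpolation argument~\cite{Landau}. What we add is a way of combining these tools that makes the intermediate constructions unnecessary.

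Sections~\ref{sec:net}--\ref{sec:alg} recall the networks, the problem, and the algorithm. Section~\ref{sec:res} states the results, and Section~\ref{sec:con} concludes. The theorems are proved in Section~\ref{sec:ana}, and the two supporting lemmas in Section~\ref{sec:app}.

\textbf{Notations}: $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\mathbf{1}$ is the all-ones vector, $\mathbf{e}_j$ is the $j$-th unit vector, and $P_X$ is the projection onto $X$. We write $T\sim\mathrm{Geom}(1-q)$ when $\Pr(T\geq t)=q^t$ for $t=0,1,\ldots$.

\section{Network preliminaries}\label{sec:net}

The agents $\cN=\{1,\ldots,N\}$ interact over an undirected environmental network with graph distance $\dist$. Let $\cN_i^k=\{j:\dist(i,j)\leq k\}$.

Parameters travel over a separate sequence $\{\mathcal{G}_m\}_{m\geq1}$ of directed learning networks, in which every agent is its own neighbor. The matrix $W_m$ has $(i,j)$ entry $1/|\cN^{out}_{j,m}|$ if $i$ belongs to the out-neighborhood $\cN^{out}_{j,m}$ of $j$ in $\mathcal{G}_m$, and $0$ otherwise. Thus $W_m$ is column stochastic, its diagonal is positive, and its nonzero entries are at least $1/N$. The sequence is \emph{uniformly strongly connected} with period $D$ if the union of $\mathcal{G}_{kD+1},\ldots,\mathcal{G}_{(k+1)D}$ is strongly connected for every $k\geq0$.

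\section{CMARL problem under coupled policies}\label{sec:prob}

\subsection{Problem formulation}

Agent $i$ has a state $s_i$ and an action $a_i$ in finite sets, an objective reward $f_i(s_i,a_i)$, and a constraint reward $g_i(s_i,a_i)$. Write $z_t=(\bm{s}_t,\bm{a}_t)$ for the global state-action pair at time $t$. The initial state has law $\bm{\rho}$. Given $z_t$, the next local states are drawn independently from $\mathcal{P}_i(\cdot|s_{\cN_i^1,t},a_{i,t})$.

The policy parameter is $\bth=(\theta_1,\ldots,\theta_N)\in\mathbb{R}^d$. Its feasible set is $\bm{\Theta}=\prod_i\Theta_i$, where each $\Theta_i$ is closed and convex and contains the starting point $0$. The joint policy is
\[
\bpi_{\bth}(\bm{a}|\bm{s})=\prod_{j\in\cN}\pi_j(a_j|\bm{s},\bth),
\]
where $\pi_j$ depends only on the states and parameters of the agents in $\cN_j^{\kappa_p}$. The integer $\kappa_p\geq1$ is the coupling distance. For a discount factor $\gamma\in(0,1)$, let $F_i(\bth)$ and $G_i(\bth)$ be the expected discounted sums of $f_i$ and $g_i$ under $\bpi_{\bth}$. The problem is to maximize $\frac1N\sum_iF_i(\bth)$ over $\bm{\Theta}$ subject to $G_i(\bth)\geq c_i$ for all $i$.

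\subsection{Approximate first-order stationary point}

The Lagrangian is
\[
\cL(\bth,\bmu)=\frac1N\sum_{i\in\cN}\big[F_i(\bth)+\mu_i(G_i(\bth)-c_i)\big],
\]
with $\bmu\in\bm{\mathcal{U}}=[0,\mu_{max}]^N$. As in~\cite{Dai}, policy stationarity is measured by the nonnegative quantity
\begin{equation}\label{eq:Y}
\cY(\bth,\bmu)=\max_{\bth'\in\bm{\Theta},\,\|\bth'-\bth\|\leq1}\langle\nabla_{\bth}\cL(\bth,\bmu),\bth'-\bth\rangle .
\end{equation}

\subsection{Coupled policy gradient}

\begin{assumption}\label{as:reward}
For all $i$, $|f_i|\leq R_f$ and $|g_i|\leq R_g$.
\end{assumption}

\begin{assumption}\label{as:policy}
Each function $\ell(\bth)=\log\pi_j(a_j|\bm{s},\bth)$ on $\mathbb{R}^d$ is differentiable in every block $\theta_i$. Moreover, $\|\nabla_{\theta_i}\ell\|\leq B$, and $\nabla_{\theta_i}\ell$ is $L$-Lipschitz in $\theta_i$ when the other blocks are fixed.
\end{assumption}

For $z=(\bm{s},\bm{a})$ and $\cR\subseteq\cN$, define the score and the averaged reward
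\begin{align*}
\psi_i(z;\bth)&=\sum_{j\in\cN_i^{\kappa_p}}\nabla_{\theta_i}\log\pi_j(a_j|\bm{s},\bth),\\
r_{\cR}(z;\bmu)&=\frac1N\sum_{l\in\cR}\big(f_l(s_l,a_l)+\mu_lg_l(s_l,a_l)\big).
\end{align*}
The analysis rests on the series
\begin{equation}\label{eq:Phi}
\Phi_i^{\cR}(\bpi,\bth,\bmu)=\sum_{t,n\geq0}\gamma^{t+n}\,\E_{\bpi}\big[\psi_i(z_t;\bth)\,r_{\cR}(z_{t+n};\bmu)\big],
\end{equation}
in which the policy $\bpi$ that generates the trajectory need not be $\bpi_{\bth}$.

\begin{lemma}\label{lem:grad}
Suppose Assumptions~\ref{as:reward}--\ref{as:policy} hold.

(i) For each $\ell$ in Assumption~\ref{as:policy} and $\alpha=\|\bth-\bth'\|$,
\begin{align*}
|\ell(\bth)-\ell(\bth')|&\leq\sqrt{N}B\alpha,\\
\|\nabla_{\theta_i}\ell(\bth)-\nabla_{\theta_i}\ell(\bth')\|&\leq(L+2\sqrt{N}B)\sqrt{\alpha}.
\end{align*}

(ii) The function $\cL(\cdot,\bmu)$ is continuously differentiable, and $\nabla_{\theta_i}\cL(\bth,\bmu)=\Phi_i^{\cN}(\bpi_{\bth},\bth,\bmu)$.
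\end{lemma}

The proof is in Section~\ref{app:grad}.

\section{DSPD algorithm}\label{sec:alg}

This section restates Algorithm~1 of~\cite{Dai} in compact notation. Fix a truncation distance $\kappa\geq1$. Agent $i$ observes only the rewards of the agents in $\cR_i=\cN_i^{\kappa+2\kappa_p}$. Starting from $\bth_1=0$ and $\bmu_1=0$, iteration $m=1,\ldots,M$ has three steps. All trajectories start from $\bm{\rho}$, and all trajectories and horizons are drawn independently given the past.

\textbf{Step 1. Parameter estimation}: Let $x_m$ stand for $\mu_{j,m}$ or for a coordinate of $\theta_{j,m}$. With $p_1=\mathbf{1}$ and $\breve{x}_1=0\in\mathbb{R}^N$, agent $i$ obtains its estimate $\hat{x}^i_m$ from
\begin{equation}\label{eq:push}
\begin{aligned}
p_{m+1}&=W_mp_m,\qquad \hat{x}^i_m=(W_m\breve{x}_m)_i/p_{i,m+1},\\
\breve{x}_{m+1}&=W_m\big(\breve{x}_m+N(x_{m+1}-x_m)\mathbf{e}_j\big).
\end{aligned}
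\end{equation}
The second line is evaluated once $x_{m+1}$ is available. Collect the estimates of agent $i$ into $\hat{\bth}^i_m$ and $\hat{\bmu}^i_m$. The agents execute the policy $\hat{\bpi}_m(\bm{a}|\bm{s})=\prod_j\pi_j(a_j|\bm{s},\hat{\bth}^j_m)$.

\textbf{Step 2. Lagrange multiplier update}: Let $u_{i,m}$ be the average, over $K_\mu$ trajectories of $\hat{\bpi}_m$, of
\[
\frac1N\Big(\sum_{t=0}^{T_1}\gamma^{t/2}g_i(s_{i,t},a_{i,t})-c_i\Big),
\]
where $T_1\sim\mathrm{Geom}(1-\gamma^{1/2})$. Set $\bmu_{m+1}=P_{\bm{\mathcal{U}}}(\bmu_m-\eta_{\mu,m}\bm{u}_m)$, and compute $\hat{\bmu}^i_{m+1}$ by~\eqref{eq:push}.

\textbf{Step 3. Policy parameter update}: For $k=1,\ldots,K_\theta$, draw a trajectory of $\hat{\bpi}_m$ and horizons $T_2\sim\mathrm{Geom}(1-\gamma)$ and $T_3\sim\mathrm{Geom}(1-\gamma^{1/2})$. Agent $i$ computes
\begin{equation}\label{eq:sample}
\hat{v}_{i,m}(k)=\frac{\psi_i(z_{T_2};\hat{\bth}^i_m)}{1-\gamma}\sum_{n=0}^{T_3}\gamma^{n/2}r_{\cR_i}(z_{T_2+n};\hat{\bmu}^i_{m+1}).
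\end{equation}
Stack these blocks into $\hat{\bm{v}}_m(k)$, let $\bm{v}_m$ be the average over $k$, and set $\bth_{m+1}=P_{\bm{\Theta}}(\bth_m+\eta_{\theta,m}\bm{v}_m)$.

\section{Convergence results}\label{sec:res}

Two further assumptions are needed.

\begin{assumption}\label{as:net}
The learning networks are uniformly strongly connected with period $D$.
\end{assumption}

\begin{assumption}\label{as:rate}
The learning rates are $\eta_{\mu,m}=1/(2m)$ and $\eta_{\theta,m}=1/(2\sqrt{m}+\Lambda)$ for a constant $\Lambda\geq0$.
\end{assumption}

\begin{remark}
These hypotheses are all present in~\cite{Dai}. Assumptions~\ref{as:reward}--\ref{as:net} are Assumptions 3, 5, and 6 there, and Theorem~3 there uses Assumption~\ref{as:rate} with a particular constant $\Lambda=L_{\theta\theta}$. The exploration condition \cite[Assumption~4]{Dai} forces the state and action sets to be finite; we do not need its lower bound. We have also made explicit three conventions used in~\cite{Dai}. The environmental network is undirected, as \cite[Lemma~1]{Dai} requires. The sets $\Theta_i$ are closed and convex and contain the starting point. The policy bounds apply outside $\bm{\Theta}$ as well, because the estimates in~\eqref{eq:push} are not projected.
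\end{remark}

From now on, $C$ denotes a deterministic positive constant that may change from line to line. It depends only on $N$, $D$, $\gamma$, $B$, $L$, $R_f$, $R_g$, $\max_i|c_i|$, $\mu_{max}$, and $\Lambda$. In particular, it does not depend on $\kappa$, $\kappa_p$, $m$, $M$, the batch sizes, $\epsilon$, or $\delta$.

\subsection{Main results}

Let $h=\lfloor\kappa/\kappa_p\rfloor$, which equals the function $h(\kappa,\kappa_p)$ of~\cite{Dai}, and put
\[
\beta=\frac{N^{3/2}B(R_f+\mu_{max}R_g)}{(1-\gamma)^2}\,\gamma^{h+2}.
\]

\begin{theorem}[Truncation error]\label{thm:trunc}
Suppose Assumptions~\ref{as:reward}--\ref{as:policy} hold. For all $\bth\in\mathbb{R}^d$, $\bmu\in\bm{\mathcal{U}}$, and $i\in\cN$,
\[
\big\|\Phi_i^{\cR_i}(\bpi_{\bth},\bth,\bmu)-\nabla_{\theta_i}\cL(\bth,\bmu)\big\|\leq\beta/\sqrt{N}.
\]
\end{theorem}

The proof is in Section~\ref{ana:trunc}. The bound is smaller than that of \cite[Theorem~1]{Dai} by the factor $\gamma/2$.

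\begin{theorem}[Parameter tracking]\label{thm:track}
Suppose Assumptions~\ref{as:reward}--\ref{as:rate} hold. There is a constant $H$, depending on the same quantities as $C$, such that on every run and for all $i$, $m$, and $k$,

(i) $\|\bmu_{m+1}-\bmu_m\|\leq C/m$ and $\|\hat{\bmu}^i_m-\bmu_m\|\leq C/m$;

(ii) $\|\hat{\bm{v}}_m(k)\|\leq H$ and $\|\hat{\bth}^i_m-\bth_m\|\leq C/\sqrt{m}$.
\end{theorem}

The proof is in Section~\ref{ana:track}. These are the rates of \cite[Theorem~2]{Dai}.

The error term in the main theorem of~\cite{Dai} is
\[
\epsilon_0(\kappa,\kappa_p)=\frac{2(R_f+\tilde{\mu}_{max}R_g)BN^{3/2}}{(1-\gamma)^2}\,\gamma^{h+1},
\]
where $\tilde{\mu}_{max}\geq\mu_{max}$ bounds the estimated multipliers. Hence $\beta\leq\gamma\epsilon_0(\kappa,\kappa_p)/2$.

\begin{theorem}[$\epsilon$-policy stationary convergence]\label{thm:main}
Suppose Assumptions~\ref{as:reward}--\ref{as:rate} hold. Let $M\geq2$, $K_\mu,K_\theta\geq1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, there is an index $m^*$ with $M/2\leq m^*<M$ such that
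\begin{multline}\label{eq:main}
\cY(\bth_{m^*},\bmu_{m^*+1})^2\\
\leq12\beta^2+C\Big(\frac{1}{\sqrt{M}}+\frac{1}{K_\theta}+\frac{\log(1/\delta)}{K_\theta M}\Big).
\end{multline}
In particular, for every $\epsilon>0$, if $M\geq\epsilon^{-2}$ and $K_\theta\geq\log(2/\delta)/(2\epsilon^2)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
\cY(\bth_{m^*},\bmu_{m^*+1})^2\leq C\epsilon+3\gamma^2\epsilon_0(\kappa,\kappa_p)^2 .
\end{equation}
For $\epsilon\leq1$, it suffices that $K_\theta\geq\log(2/\delta)/(2\epsilon)$.
\end{theorem}

The proof is in Section~\ref{ana:main}. With $\Lambda=L_{\theta\theta}$ and $K_\mu=K_\theta$, inequality~\eqref{eq:eps} gives \cite[Theorem~3]{Dai}. Like that theorem, it concerns the policy parameter only and does not assert feasibility.

\begin{remark}
The proof settles two further points. First, the concentration bound in \cite[Corollary~1]{Dai} applies to a single iteration, whereas the conclusion involves many. We control their total error on one event. Second, the proof of \cite[Lemma~6]{Dai} uses Lipschitz continuity of the score in all blocks jointly. We need only the blockwise condition that is actually assumed there.
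\end{remark}

\section{Conclusions}\label{sec:con}

The convergence of the DSPD algorithm follows from three facts. Influence spreads by at most $\kappa_p$ hops per time step, push-sum tracks slowly moving parameters, and a bounded Lagrangian cannot keep increasing. One series and the mean value theorem are enough to connect them. A rate for the constraint violation, left open in~\cite{Dai}, is not addressed by this argument.

\section{Analysis of Main Results}\label{sec:ana}

\subsection{Analysis of Theorem~\ref{thm:trunc}}\label{ana:trunc}

\begin{IEEEproof}
Consider two continuations under $\bpi_{\bth}$ from pairs $z_t$ that differ only in the action $a_{j,t}$. Use the same random numbers in both for every local draw. We claim that, for each $n\geq0$, the actions at time $t+n$ and the states at time $t+n+1$ differ only within distance $n\kappa_p$ of $j$.

For $n=0$ this holds because $a_j$ enters only $\mathcal{P}_j$. Suppose it holds for $n$. Policies look $\kappa_p$ hops away, so the actions at time $t+n+1$ differ only within distance $(n+1)\kappa_p$. A state depends on the agent's own action and on states one hop away. The states at time $t+n+2$ therefore differ only within distance $\max\{(n+1)\kappa_p,\,n\kappa_p+1\}=(n+1)\kappa_p$. This proves the claim.

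Consequently, if $\dist(j,l)>n\kappa_p$, the conditional law of $(s_{l,t+n},a_{l,t+n})$ given $z_t$ does not depend on $a_{j,t}$. Given $\bm{s}_t$ and the other actions at time $t$, the score of $a_{j,t}$ has mean $\nabla_{\theta_i}\sum_{a_j}\pi_j(a_j|\bm{s}_t,\bth)=0$. Hence
\begin{equation}\label{eq:zero}
\E_{\bpi_{\bth}}\big[\nabla_{\theta_i}\log\pi_j(a_{j,t}|\bm{s}_t,\bth)\,r_{\{l\}}(z_{t+n};\bmu)\big]=0 .
\end{equation}

By Lemma~\ref{lem:grad}(ii), the quantity to be bounded is the norm of $\Phi_i^{\cN\setminus\cR_i}(\bpi_{\bth},\bth,\bmu)$. For $j\in\cN_i^{\kappa_p}$ and $l\notin\cR_i$, we have $\dist(j,l)>\kappa+\kappa_p\geq(h+1)\kappa_p$. By~\eqref{eq:zero}, every term of this series with $n\leq h+1$ vanishes. The remaining terms have total norm at most
\[
NB(R_f+\mu_{max}R_g)\sum_{t\geq0}\sum_{n\geq h+2}\gamma^{t+n}=\beta/\sqrt{N}.
\]
\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{thm:track}}\label{ana:track}

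\begin{IEEEproof}
Let $A$ be a product of $ND$ consecutive matrices $W_m$, and let $\omega=N^{-ND}$. These indices contain at least $N-1$ complete periods. The set of agents reached from a given agent never shrinks, and it grows in each period until it equals $\cN$. Thus every entry of $A$ is positive, and hence at least $\omega$.

This has two consequences. First, $p_{i,m}\geq\omega$. For $m\leq ND$ this follows from the self-loops, and afterwards from $A\geq\omega\mathbf{1}\mathbf{1}^\top$ entrywise and $\mathbf{1}^\top p_k=N$. Second, if $\mathbf{1}^\top y=0$, then
\[
\|Ay\|_1=\|(A-\omega\mathbf{1}\mathbf{1}^\top)y\|_1\leq(1-N\omega)\|y\|_1 .
\]
Each $W_m$ preserves zero sums and does not increase the $\ell_1$ norm. So there is $\lambda\in(0,1)$, depending only on $N$ and $D$, with $\|W_m\cdots W_ky\|_1\leq C\lambda^{m-k}\|y\|_1$ for all such $y$.

In~\eqref{eq:push}, put $y_m=\breve{x}_m-x_mp_m$. Then $y_1=0$ and
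\begin{align*}
y_{m+1}&=W_m\big(y_m+(x_{m+1}-x_m)(N\mathbf{e}_j-p_m)\big),\\
\hat{x}^i_m-x_m&=(W_my_m)_i/p_{i,m+1}.
\end{align*}
The vector $N\mathbf{e}_j-p_m$ has zero sum and $\ell_1$ norm at most $2N$. Unrolling the recursion writes $\hat{x}^i_m-x_m$ as a combination of the increments $x_{k+1}-x_k$, $k<m$, with coefficients of size at most $C\lambda^{m-k}$. These coefficients are the same for all coordinates of $\theta_j$, so $x$ may also stand for that whole block. If $\|x_{k+1}-x_k\|\leq Ck^{-q}$ for all $k$, with $q\in\{\frac12,1\}$, then $m/k\leq m-k+1$ gives
\begin{equation}\label{eq:track}
\|\hat{x}^i_m-x_m\|\leq\frac{C}{m^{q}}\sum_{k<m}(m-k+1)\lambda^{m-k}\leq\frac{C}{m^{q}} .
\end{equation}

Whatever policy is executed, Assumption~\ref{as:reward} gives $\|\bm{u}_m\|\leq C$. Hence $\|\bmu_{m+1}-\bmu_m\|\leq C/m$, and~\eqref{eq:track} proves (i). The estimated multipliers are therefore bounded, so~\eqref{eq:sample} is bounded, which gives $H$. Finally, $\|\bth_{m+1}-\bth_m\|\leq H\eta_{\theta,m}\leq C/\sqrt{m}$, and~\eqref{eq:track} proves (ii).
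\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{thm:main}}\label{ana:main}

Write $\eta_m=\eta_{\theta,m}$ and $K=K_\theta$. Let $\cF_m$ be generated by all samples drawn before the policy batch of iteration $m$. It determines $\bth_m$, $\bmu_{m+1}$, and the estimates used in~\eqref{eq:sample}.

\begin{lemma}\label{lem:bias}
Suppose Assumptions~\ref{as:reward}--\ref{as:rate} hold. Simultaneously for all $\bze$ with $\|\bze-\bth_m\|\leq H\eta_m$,
\[
\big\|\E[\bm{v}_m|\cF_m]-\nabla_{\bth}\cL(\bze,\bmu_{m+1})\big\|\leq\beta+Cm^{-1/4}.
\]
\end{lemma}

The proof is in Section~\ref{app:bias}. We also use Hoeffding's inequality for vectors, in the following form.

\begin{lemma}[{\cite[Theorem~3.5]{Pinelis}}]\label{lem:hoeff}
Let $X_1,\ldots,X_K$ be independent mean-zero random vectors in a Euclidean space with $\|X_k\|\leq c$. Then $\Pr(\|\sum_kX_k\|\geq x)\leq2e^{-x^2/(2Kc^2)}$ for all $x\geq0$.
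\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{One iteration.} Let $\cY_m=\cY(\bth_m,\bmu_{m+1})$, $\Delta_m=\bth_{m+1}-\bth_m$, and $\sigma_m=\|\Delta_m\|/\eta_m\leq H$. Define the gain of the step and the largest gradient error along it:
\begin{align*}
A_m&=\cL(\bth_{m+1},\bmu_{m+1})-\cL(\bth_m,\bmu_{m+1}),\\
b_m&=\max_{\bze\in[\bth_m,\bth_{m+1}]}\|\bm{v}_m-\nabla_{\bth}\cL(\bze,\bmu_{m+1})\|.
\end{align*}
For every $\bth'\in\bm{\Theta}$, the variational inequality for the projection reads
\begin{equation}\label{eq:proj}
\langle\bm{v}_m,\bth'-\bth_{m+1}\rangle\leq\frac{\langle\Delta_m,\bth'-\bth_m\rangle}{\eta_m}-\eta_m\sigma_m^2 .
\end{equation}
Taking $\bth'=\bth_m$ gives $\langle\bm{v}_m,\Delta_m\rangle\geq\eta_m\sigma_m^2$. By the mean value theorem,
\begin{equation}\label{eq:gain}
A_m\geq\eta_m(\sigma_m^2-b_m\sigma_m)\geq\tfrac12\eta_m(\sigma_m^2-b_m^2).
\end{equation}
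Taking for $\bth'$ a maximizer in~\eqref{eq:Y} gives
\begin{align}
\cY_m&\leq b_m+\langle\bm{v}_m,\bth'-\bth_{m+1}\rangle+\langle\bm{v}_m,\Delta_m\rangle\notag\\
&\leq b_m+\sigma_m+H^2\eta_m.\label{eq:gap}
\end{align}
Square~\eqref{eq:gap} and eliminate $\sigma_m^2$ by~\eqref{eq:gain} to obtain
\[
\eta_m\cY_m^2\leq6A_m+6\eta_mb_m^2+3H^4\eta_m^3 .
\]
Let $\xi_m=\bm{v}_m-\E[\bm{v}_m|\cF_m]$. The whole step lies in the ball of Lemma~\ref{lem:bias}, so $b_m\leq\beta+Cm^{-1/4}+\|\xi_m\|$. Therefore
\begin{equation}\label{eq:one}
\eta_m\cY_m^2\leq6A_m+\eta_m\big(12\beta^2+Cm^{-1/2}+C\|\xi_m\|^2\big).
\end{equation}

\emph{Summation.} Let $I=\{m:M/2\leq m<M\}$. Then $M/3\leq|I|\leq M/2$, and $1/(C\sqrt{M})\leq\eta_m\leq1/\sqrt{M}$ for $m\in I$. On $\bm{\Theta}\times\bm{\mathcal{U}}$, the Lagrangian is bounded by $C$ and is $C$-Lipschitz in $\bmu$. By Theorem~\ref{thm:track}(i),
\[
A_m\leq\cL(\bth_{m+1},\bmu_{m+1})-\cL(\bth_m,\bmu_m)+C/m,
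\]
so telescoping gives $\sum_{m\in I}A_m\leq C$. Sum~\eqref{eq:one} over $I$ and divide by $\sum_{m\in I}\eta_m\geq\sqrt{M}/C$. On every run,
\begin{equation}\label{eq:path}
\min_{m\in I}\cY_m^2\leq12\beta^2+\frac{C}{\sqrt{M}}+\frac{C}{M}\sum_{m\in I}\|\xi_m\|^2 .
\end{equation}

\emph{Sampling error.} Given $\cF_m$, the vector $\xi_m$ is the average of $K$ independent mean-zero vectors of norm at most $2H$. Put $Z_m=K\|\xi_m\|^2/(16H^2)$. Lemma~\ref{lem:hoeff} gives $\Pr(Z_m\geq x|\cF_m)\leq2e^{-2x}$, and hence
\[
\E[e^{Z_m}|\cF_m]\leq1+\int_0^\infty e^{x}\cdot2e^{-2x}\,dx=3 .
\]
Since $Z_m$ is $\cF_{m+1}$-measurable, successive conditioning yields $\E\exp(\sum_{m\in I}Z_m)\leq3^{M}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{m\in I}\|\xi_m\|^2\leq\frac{16H^2}{K}\big(M\log3+\log(1/\delta)\big).
\]
Together with~\eqref{eq:path}, this proves~\eqref{eq:main}.

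For $\epsilon\leq1$, the conditions $M\geq\epsilon^{-2}$ and $K\geq\log(2/\delta)/(2\epsilon)$ bound the bracket in~\eqref{eq:main} by $6\epsilon$. Since $12\beta^2\leq3\gamma^2\epsilon_0(\kappa,\kappa_p)^2$, inequality~\eqref{eq:eps} follows. For $\epsilon>1$ it holds trivially, because $\cY\leq\|\nabla_{\bth}\cL\|\leq C$ by Lemma~\ref{lem:grad}(ii).
\end{IEEEproof}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

\begin{IEEEproof}
(i) Changing one block at a time gives $|\ell(\bth)-\ell(\bth')|\leq B\sum_i\|\theta_i-\theta_i'\|\leq\sqrt{N}B\alpha$. Now let $\alpha>0$, and let $w$ be a unit vector supported on block $i$. By Assumption~\ref{as:policy}, the derivative of $\ell$ at $\bth$ in direction $w$ is within $L\sqrt{\alpha}/2$ of
\[
\big(\ell(\bth+\sqrt{\alpha}\,w)-\ell(\bth)\big)/\sqrt{\alpha}.
\]
The same holds at $\bth'$. By the first inequality, the two quotients differ by at most $2\sqrt{N}B\sqrt{\alpha}$. Maximizing over $w$ gives the second inequality.

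(ii) Up to a term that does not depend on $\bth$, the Lagrangian equals $\sum_{t'\geq0}\gamma^{t'}\E_{\bpi_{\bth}}[r_{\cN}(z_{t'};\bmu)]$. Each expectation is a finite sum over histories $(z_0,\ldots,z_{t'})$. The probability of a history is a factor independent of $\bth$ times $\prod_{t\leq t'}\prod_j\pi_j(a_{j,t}|\bm{s}_t,\bth)$, and it is continuously differentiable by (i). The block $\theta_i$ enters $\pi_j$ only for $j\in\cN_i^{\kappa_p}$. Therefore
\[
\nabla_{\theta_i}\E_{\bpi_{\bth}}[r_{\cN}(z_{t'};\bmu)]=\sum_{t\leq t'}\E_{\bpi_{\bth}}\big[\psi_i(z_t;\bth)\,r_{\cN}(z_{t'};\bmu)\big].
\]
This has norm at most $(t'+1)NB\max_z|r_{\cN}(z;\bmu)|$, so the differentiated series converges uniformly in $\bth$. Substituting $t'=t+n$ gives~\eqref{eq:Phi}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

\begin{IEEEproof}
We have $\Pr(T_2=t,\,T_3\geq n)=(1-\gamma)\gamma^{t+n/2}$. Averaging~\eqref{eq:sample} over the horizons, which is justified by absolute convergence, gives
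\[
\E[v_{i,m}|\cF_m]=\Phi_i^{\cR_i}(\hat{\bpi}_m,\hat{\bth}^i_m,\hat{\bmu}^i_{m+1}).
\]
We compare this series with $\Phi_i^{\cR_i}(\bpi_{\bze},\bze,\bmu_{m+1})$ term by term. By Theorem~\ref{thm:track}, every $\hat{\bth}^j_m$ is within $Cm^{-1/2}$ of $\bze$, and $\hat{\bmu}^i_{m+1}$ is within $C/m$ of $\bmu_{m+1}$. Fix $t$ and $n$.

The two integrands are bounded by $C$. By the second inequality of Lemma~\ref{lem:grad}(i), they differ pointwise by at most $Cm^{-1/4}$.

By the first inequality, every history $(z_0,\ldots,z_{t+n})$ has probability under $\hat{\bpi}_m$ at least $e^{-x}$ times its probability under $\bpi_{\bze}$, where $x=C(t+n+1)m^{-1/2}$. The two laws are thus at total variation distance at most $1-e^{-x}\leq x$.

Hence the two expectations differ by at most $C(t+n+1)m^{-1/4}$. Multiplying by $\gamma^{t+n}$ and summing shows that the two series differ by at most $Cm^{-1/4}$. Theorem~\ref{thm:trunc}, applied at $(\bze,\bmu_{m+1})$, now gives
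\[
\big\|\E[v_{i,m}|\cF_m]-\nabla_{\theta_i}\cL(\bze,\bmu_{m+1})\big\|\leq\beta/\sqrt{N}+Cm^{-1/4}.
\]
Stacking the $N$ blocks proves the lemma.
\end{IEEEproof}

\end{document}
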